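# Spherical Networks: Universality from Sums over Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory behind GemNet rests on one theorem: networks whose hidden states are scalar functions on the sphere represent every invariant polynomial of a molecule and approximate every continuous invariant function. Its proof is a reduction to the universality of tensor field networks. We give a direct proof from two short lemmas. One writes a polynomial as a sum over walks, and the other factors the summand into one filter per step. The theorem needs a correction, because the printed network is linear in the atom features and cannot distinguish mirror images. Once the filters see the features and both an input and an output direction, we obtain both conclusions for the entire original function class. The proof uses half the layers and also covers equivariant outputs. For the original one-direction layer, supplied with the features, we show that it approximates exactly the targets that respect reflections, and that it fails to represent some of their polynomials exactly.

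## 1 Introduction

Neural networks for molecules must respect translations, rotations, and relabelings of the atoms. A basic question is how much directional information they need in order to approximate every function with these symmetries. Gasteiger, Becker, and Günnemann [1, Theorem 2] proposed that scalar functions on the sphere $S^2$ suffice. Their argument uses Clebsch–Gordan coefficients to compare a spherical network with a tensor field network (TFN). It then invokes the universality theorem of Dym and Maron [2], where most of the work lies. Vector predictions require a further result of Villar et al. [3].

In this work we replace that chain with one observation. Stacked linear message passing layers compute sums over walks $b_0,b_1,\dots,b_L$, and along a walk the relative positions telescope:

$$x_{b_j}-x_{b_0}=\sum_{i=1}^{j}(x_{b_i}-x_{b_{i-1}}).\tag{1}$$

A polynomial in the positions seen from $b_0$ is therefore a polynomial in the steps of the walk, and the steps are what the filters see. The network does not have to compute centered coordinates, and the proof uses no Clebsch–Gordan coefficients and no earlier universality theorem for networks.

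The theorem of [1] is false with its definitions as printed (Sec. 3), so we prove corrected versions. Our contributions are:

- A **short proof of both conclusions**, exact representation and uniform approximation, for all the original targets, using a repaired filter (Theorem 1). App. A contains the entire proof.
- The **exact approximation power of the original layer** (Theorem 2), again by a short argument from Eq. (1).
- **Counterexamples** showing that the original layer supports neither conclusion in full (Sec. 3 and Proposition 2).

## 2 Related work

**Universality through polynomials.** Dym and Maron [2] span the equivariant polynomials by tensor moments of the centered point cloud, reproduce these moments with $2D$ TFN layers, and apply equivariant linear maps. Finkelshtein et al. [4] obtain the same guarantee for a simpler architecture. Hordan et al. [5] derive quantitative bounds, using the construction of [2] for TFNs. We take the use of power sums and of group averaging from this line of work and from Yarotsky [6]. Power sums around a central atom also underlie the atomic cluster expansion [7]. Its graph version [8] relates star-shaped and tree-shaped basis functions to message passing, and is the closest precedent we know for Lemma A.

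**Signals on the sphere.** Our repaired layer is a convolution on position–orientation space, as studied by Bekkers et al. [9], who cite [1] for the sufficiency of the sphere. Lemma B uses the familiar correspondence between steerable vectors and spherical signals, which is also described there. Xie et al. [10] showed that pointwise products of spherical signals omit the antisymmetric couplings. This is the omission that affects the proof in [1].

**Universality through separation.** Li et al. [11] prove that the discrete GemNet architecture separates point clouds up to isometry, given injective aggregation and no cutoffs. Dym et al. [12] prove separation for a network with vector features, using a classification of balanced point sets. These results concern nonlinear models and do not address exact representation of polynomials. Our Theorem 2 uses the standard passage from separation to approximation [13]. Its idea of ordering points along a direction and averaging over directions appears in the weighted frames of Dym, Lawrence, and Siegel [14].

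## 3 Universality of spherical networks

**Preliminaries.** An input $(X,Z)$ consists of $n$ atoms with positions $x_a\in\mathbb R^3$ and features $z_a\in\mathbb R^h$. We write $x_{ba}=x_b-x_a$ and $e_{ba}=(x_{ba},z_a,z_b)$. Rotations act on positions and directions and leave features unchanged. All integrals use uniform probability measures.

Let $Y_l\colon S^2\to\mathbb R^{2l+1}$ list an orthonormal basis of the real spherical harmonics of degree $l$, with $Y_0=1$. Its entries are homogeneous polynomials of degree $l$, and

$$Y_l(Rr)=\rho_l(R)Y_l(r),\qquad \int Y_l(r)Y_l(r)^{\top}\,dr=I,\tag{2}$$

with orthogonal matrices $\rho_l(R)$. We use one textbook fact from representation theory: every continuous finite-dimensional real representation of $\mathrm{SO}(3)$ is a direct sum of copies of the $\rho_l$ [15, Ch. II].

Let $\mathcal G_l$ be the set of functions $f=(f_1,\dots,f_n)$, with $f_a(X,Z)\in\mathbb R^{2l+1}$, that are translation invariant, permutation equivariant, and satisfy $f_a(RX,Z)=\rho_l(R)f_a(X,Z)$ for $R\in\mathrm{SO}(3)$. The invariant targets of [1] form $\mathcal G_0$, and vector predictions form $\mathcal G_1$. Other output representations are treated one irreducible summand at a time.

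For a parameter $D$, a *channel* applies $2D$ layers to representations $H_a\colon S^2\to\mathbb R$ and returns $\int H_a(r)Y_l(r)\,dr$. For $l=0$ this is the pooling of [1]. A *network* is a linear combination of channels. As in [2], every atom receives messages from all $n$ atoms.

**The original network.** The layer of [1] is

$$\tilde H_a(r)=\theta H_a(r)+\sum_{b}F(x_{ba},r)H_b(r),\qquad F(x,r)=\sum_j R_j(\|x\|)\,P_j(\hat x\cdot r).\tag{3}$$

We have rewritten its filter with the addition theorem. The sum over $j$ is finite, $P_j$ is the Legendre polynomial, $R_j$ is a polynomial of degree at most $D$, and $\hat x=x/\|x\|$. At $x=0$ the filter takes a constant value, equal to its limit if that exists. The initial representation is given by the features, or by the constant $1$ if there are none.

Theorem 2 of [1] asserts that these networks contain each polynomial of degree $D$ in $\mathcal G_0$ and, as $D$ grows, approximate each continuous member of $\mathcal G_0$ on compact sets. There are two obstructions.

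*Features.* The output is linear in the initial representation. Even after an arbitrary atomwise embedding, it is a sum of terms that each involve a single $z_b$. Its mixed difference in $z_1,z_2$ vanishes, so it cannot approximate $(\sum_b z_b)^2$ for $h=1$ and $n\ge2$.

*Reflections.* Since $F(-x,-r)=F(x,r)$, replacing $(X,r)$ by $(-X,-r)$ leaves every $H_a(r)$ unchanged. Every network therefore satisfies

$$f(-X,Z)=(-1)^l f(X,Z).\tag{4}$$

For $n\ge4$, consider the following polynomial in $\mathcal G_0$:

$$p_a=\sum_{b,c,d}\|x_{ca}\|^2\|x_{da}\|^4\det(x_{ba},x_{ca},x_{da}).$$

Place three atoms at $(1,0,0)$, $(0,2,0)$, $(0,0,3)$ and the others, including atom 1, at the origin. Then $p_1(X)=720$ and $p_1(-X)=-720$, so $p$ cannot be approximated. The proof in [1] fails where it rescales each coupling by the coefficient $C^{(l_o,0)}_{(l_f,0),(l_i,0)}$, which is zero when $l_f+l_i+l_o$ is odd.

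**Two-direction filters.** Any rotation-invariant function of two vectors $x,r$ is also reflection invariant, so a filter needs a third vector to detect handedness. We start from $H\equiv1$ and use

$$\tilde H_a(r)=\theta H_a(r)+\sum_b\int F(e_{ba},r,s)H_b(s)\,ds,\tag{5}$$

where $F$ is a rotation-invariant polynomial whose degree in $e_{ba}$ is at most $D$. The hidden states are still real scalar functions on $S^2$, and every network lies in $\mathcal G_l$. Up to rotation, $(x_{ba},r,s)$ is described by a distance, two angles, and a signed dihedral angle. Eq. (5) is thus a continuous counterpart of the geometric message passing in [1, Sec. 5].

**Theorem 1.** *Let $n\ge1$ and $h,l\ge0$, and consider networks with layer (5).*

1. *Each polynomial in $\mathcal G_l$ of degree at most $D$ equals a network with parameter $D$. Only $D$ of the $2D$ layers are needed.*
2. *On every compact set, each continuous function in $\mathcal G_l$ is a uniform limit of networks.*

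The proof is in App. A. Unused layers are set to the identity by taking $\theta=1$ and $F=0$. As in [1], the number of channels can be bounded by a function $K(D)$. Indeed, for given $D$, all channels constructed in this paper are sums over walks of bounded length of polynomials of bounded degree. The dimension of their span is therefore bounded in terms of $D$, $h$, and $l$.

**Vector predictions.** The case $l=1$ covers vector outputs with no assumption on the geometry. The decomposition that [1, Theorem 3] uses for this purpose, building on [3], is therefore not needed. It also has a short explicit proof (App. B).

**Proposition 1.** *For atoms in $\mathbb R^d$, let $v_a(X,Z)\in\mathbb R^d$ be translation invariant and equivariant under rotations and permutations. Wherever the span of $\{x_{ca}\}_c$ does not have dimension $d-1$, we have $v_a=\sum_{c\ne a}f_a^{(c)}x_{ca}$. The coefficients $f_a^{(c)}(X,Z)$ are invariant under translations and rotations, and equivariant under permutations acting on both $a$ and $c$.*

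## 4 From two directions back to one

**One-direction filters.** We now keep the layer (3) and remove only the feature obstruction. We start from $H\equiv1$ and allow each filter to be multiplied by a polynomial $\phi(z_a,z_b)$ of degree at most $D$. We call the result a *one-direction network*. Without features and for $l=0$, it is exactly the network of [1]. Eq. (4) still holds, and it is the only constraint on approximation (App. C).

**Theorem 2.** *A continuous $f\in\mathcal G_l$ is a uniform limit of one-direction networks on every compact set if and only if it satisfies Eq. (4).*

This covers reflection-invariant energies and their forces. The approximation claim of [1] therefore holds for the targets that motivated it. The claim of exact representation fails even for such targets (App. D).

**Proposition 2.** *Let $h=0$. For some $n$ and $D$, there is a reflection-invariant polynomial of degree $D$ in $\mathcal G_0$ that equals no one-direction network with parameter $D$, regardless of the number of channels.*

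**Limitations.** Both theorems assume that all pairs of atoms interact and that signals are defined on the whole sphere. They make no claim about the discretized GemNet architecture or about finite cutoffs, and they give no approximation rates.

## 5 Conclusion

Writing polynomials as sums over walks gives a direct proof that scalar signals on the sphere are universal. With two-direction filters, both conclusions of the GemNet theorem follow from two short lemmas. The original one-direction layer, once given access to the features, approximates precisely the targets that respect reflections.

## A Proof of Theorem 1

We first write the target as a sum over walks.

**Lemma A.** *Let $p\in\mathcal G_l$ be a polynomial of degree at most $D$. There is a rotation-equivariant polynomial $q$ of degree at most $D$, with values in $\mathbb R^{2l+1}$, such that for every atom $b_0$*

$$p_{b_0}=\sum_{b_1,\dots,b_D=1}^n q(e_{b_1b_0},e_{b_2b_1},\dots,e_{b_Db_{D-1}}).\tag{6}$$

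*Proof.* Put $w_b=(x_{b1},z_b)$. By translation invariance, $p_1$ is a polynomial in $z_1,w_2,\dots,w_n$. By permutation equivariance, it is symmetric in $w_2,\dots,w_n$. Symmetrizing its monomials writes each coordinate of $p_1$ as a linear combination of sums

$$z_1^{\beta}\sum_{b_1,\dots,b_k}w_{b_1}^{\alpha_1}\cdots w_{b_k}^{\alpha_k}$$

of degree at most $D$, with $k\le D$ and with $1,b_1,\dots,b_k$ distinct. Since $w_1=(0,z_1)$, dropping the distinctness condition only adds sums of the same form with smaller $k$. By induction on $k$, we may therefore use unrestricted sums. We may also take $k=D$, since an unused index only multiplies a sum by $n$.

Now substitute Eq. (1) for each $x_{b_j1}$. This gives Eq. (6) for $b_0=1$ with some polynomial $q$ of degree at most $D$. By permutation equivariance, the same $q$ works for all $b_0$. By rotation equivariance of $p$, Eq. (6) remains true if $q$ is replaced by $\rho_l(R)^{-1}q(R\,\cdot)$. Averaging over $R\in\mathrm{SO}(3)$ makes $q$ equivariant. ∎

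Next, we separate two groups of variables by one integral over the sphere.

**Lemma B.** *Let $u,v$ be tuples of vectors and scalars. Every rotation-invariant real polynomial $Q(u,v)$ is a finite sum*

$$Q(u,v)=\sum_k\int F_k(u,s)\,Q_k(s,v)\,ds$$

*with rotation-invariant polynomials $F_k,Q_k$. Their degrees in any subset of the variables $u,v$ are at most that of $Q$.*

*Proof.* The polynomials $Q(u,\cdot)$ span a finite-dimensional space that is stable under rotations. Decomposing it into irreducibles gives a basis consisting of blocks $B_k$ with $B_k(Rv)=\rho_{l_k}(R)B_k(v)$. Expand $Q(u,v)=\sum_kA_k(u)\cdot B_k(v)$. The coefficients are unique, $Q$ is invariant, and $\rho_{l_k}$ is orthogonal, so $A_k(Ru)=\rho_{l_k}(R)A_k(u)$. By Eq. (2), the polynomials

$$F_k(u,s)=A_k(u)\cdot Y_{l_k}(s),\qquad Q_k(s,v)=Y_{l_k}(s)\cdot B_k(v)$$

are invariant and satisfy $\int F_kQ_k\,ds=A_k\cdot B_k$. The degree bound holds because the entries of $A_k$ are linear combinations of coefficients of $Q(u,\cdot)$, and the entries of $B_k$ lie in the span of the $Q(u,\cdot)$. ∎

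*Part 1.* If $D=0$, then $p$ is constant, and zero unless $l=0$, so no layers are needed. Otherwise take $q$ from Lemma A. Apply Lemma B to the invariant polynomial $Y_l(r_0)\cdot q(e_1,\dots,e_D)$ with $u=(r_0,e_1)$ and $s=r_1$. Apply it to each remaining factor with $u=(r_1,e_2)$ and $s=r_2$, and so on. This yields

$$Y_l(r_0)\cdot q(e_1,\dots,e_D)=\sum_k\int\prod_{i=1}^D F_{k,i}(e_i,r_{i-1},r_i)\,dr_1\cdots dr_D,$$

where every $F_{k,i}$ is an admissible filter and $F_{k,D}$ does not depend on $r_D$.

Set $e_i=e_{b_ib_{i-1}}$ and sum over $b_1,\dots,b_D$. The left side becomes $Y_l(r_0)\cdot p_{b_0}$. The $k$-th term on the right becomes the representation $H_{b_0}(r_0)$ obtained from $H\equiv1$ by applying layer (5) with $\theta=0$ and filters $F_{k,D},\dots,F_{k,1}$, in this order. By Eq. (2), pooling returns $p_{b_0}$.

*Part 2.* Choose a closed ball about the origin of the input space that contains the given compact set after each input is translated to have centroid zero. The Weierstrass theorem approximates $f$ on this ball by a polynomial. The group $\mathrm{SO}(3)\times S_n$ acts orthogonally on inputs and outputs, so averaging over it makes the polynomial equivariant without increasing the error. Precomposing with the centering map gives an approximating polynomial in $\mathcal G_l$, and Part 1 applies. ∎

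## B Proof of Proposition 1

Let $U$ be the span of the $x_{ca}$. We claim that $v_a\in U$. This is clear if $\dim U=d$. If $\dim U\le d-2$, the rotations that fix $U$ pointwise must fix $v_a$, and their common fixed space is $U$.

The matrix $M_a=\sum_cx_{ca}x_{ca}^\top$ has range $U$. With its pseudoinverse $M_a^+$ we obtain

$$v_a=M_aM_a^+v_a=\sum_{c\ne a}\big(x_{ca}^\top M_a^+v_a\big)\,x_{ca}.$$

A rotation $R$ sends $M_a^+$ to $RM_a^+R^\top$, so these coefficients are rotation invariant. They are unchanged by translations and follow any relabeling of the atoms. ∎

## C Proof of Theorem 2

Eq. (4) holds for every network and passes to limits, so it is necessary. Conversely, suppose that $f$ satisfies it. Then

$$g(X,Z,r)=f_1(X,Z)\cdot Y_l(r)$$

is invariant under translations of $X$, relabelings that fix atom 1, and the joint action of $\mathrm O(3)$ on $(X,r)$. Define the heights $t_b=x_{b1}\cdot r$ and the vectors

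$$w_{bc}=(z_1,\ z_b,\ t_b,\ t_c,\ \|x_{cb}\|^2).$$

Let $\Phi(X,Z,r)$ list the power sums $\sum_{b,c}w_{bc}^\alpha$ with $|\alpha|\le n^2$.

**The layers compute all polynomials in $\Phi$.** A product of $k$ power sums is a sum over the walks $1,b_1,c_1,\dots,b_k,c_k$. By Eq. (1), each height is the sum of $x\cdot r$ over the preceding steps $x$ of the walk. The summand is thus a fixed linear combination of products with one factor

$$(x\cdot r)^i\|x\|^{2j}\phi(z,z')=\|x\|^{i+2j}(\hat x\cdot r)^i\phi(z,z')$$

per step, where $\phi$ is a monomial in the features at the two ends of the step. The Legendre polynomials span all univariate polynomials, so these factors are admissible filters for large $D$. Summing such a product over all walks gives the representation $H_1(r)$ after $2k$ layers with $\theta=0$. Hence every polynomial in $\Phi$ is a linear combination of such representations.

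**$\Phi$ determines $g$ for most directions.** Let $\mathcal K$ be a compact set of inputs, enlarged to be closed under relabeling. For $\delta>0$, define the compact set

$$C=\{(X,Z,r)\in\mathcal K\times S^2:\ |x_{cb}\cdot r|\ge\delta\|x_{cb}\|\ \text{ for all }b,c\}.$$

On $C$, atoms of equal height have equal positions. For a unit vector $\hat x$, the value $\hat x\cdot r$ is uniformly distributed on $[-1,1]$. For each input, the directions excluded from $C$ therefore have measure at most $\binom n2\delta$.

The value of $\Phi$ determines the multiset of the $w_{bc}$. Indeed, Newton's identities recover the polynomial $\prod_{b,c}(T-\lambda\cdot w_{bc})$ in the variables $(T,\lambda)$, and hence its linear factors.

Suppose that two points of $C$ have the same $\Phi$. They share $z_1$ and the multiset of pairs $(z_b,t_b)$, and $t_1=0$ in both. After a relabeling that fixes atom 1, all their features and heights agree. Since heights identify positions, the multiset of the $w_{bc}$ assigns a single distance to each pair of heights. Thus all their distances agree as well. The two tuples $(r,x_{21},\dots,x_{n1})$ then have the same Gram matrix and differ by an orthogonal map. So $g$ takes the same value at both points.

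**The remaining directions contribute little.** We have shown that $g=\psi\circ\Phi$ on $C$ for some function $\psi$ on $\Phi(C)$. Since $C$ is compact, $\Phi\colon C\to\Phi(C)$ is a quotient map, so $\psi$ is continuous. Let $M$ be the maximum of $|g|$ on $\mathcal K\times S^2$. By the Tietze theorem, $\psi$ extends continuously to the whole space with $|\psi|\le M$. By the Weierstrass theorem, some polynomial $P$ is within $\delta$ of $\psi$ on $\Phi(\mathcal K\times S^2)$. For every input in $\mathcal K$,

$$\int|P\circ\Phi-g|\,dr\le\delta+2M\binom n2\delta.$$

Pooling $P\circ\Phi$ gives the output of a network at atom 1, and pooling $g$ gives $f_1$. Since $Y_l$ is bounded, they differ by $O(\delta)$ uniformly on $\mathcal K$. Permutation equivariance gives the same bound at every atom. ∎

## D Proof of Proposition 2

This dimension count is not used in the universality proofs. Let $k=12$, let $D$ be large, and put $n=2D+1$. Take distinct sites $u_0=0,u_1,\dots,u_k\in\mathbb R^3$. For $m\in\mathbb N_0^k$ with $|m|\le2D$, place $m_i$ atoms at $u_i$. Place the remaining $m_0=n-|m|$ atoms, including atom 1, at $u_0$.

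For each function $f$ considered below, $f_1$ is a polynomial in $m_1,\dots,m_k$ of degree at most $2D$. Such a polynomial is determined by its values on $\{m\in\mathbb N_0^k:|m|\le2D\}$. Its coefficient of $m_1\cdots m_k$ is a smooth function of $u=(u_1,\dots,u_k)$. Let $\Lambda f$ be the Taylor polynomial of order $D$ of this coefficient at one fixed choice of distinct sites. The map $\Lambda$ is linear.

**Targets.** Let $q(u_1,\dots,u_k)$ be a symmetric, $\mathrm O(3)$-invariant polynomial of degree at most $D$ that vanishes whenever some $u_i=0$. Then

$$p_a=\sum_{b_1,\dots,b_k}q(x_{b_1a},\dots,x_{b_ka})$$

is a reflection-invariant polynomial in $\mathcal G_0$, and $\Lambda p=k!\,q$.

The $3k-3=33$ inner products $u_i\cdot u_j$ with $1\le i\le3$ and $i\le j\le k$ take an open set of values, so they are algebraically independent. Each such invariant $\gamma$ is a root of $\prod_{\pi\in S_k}(T-\pi\gamma)$, whose coefficients are symmetric invariants. Hence there are also 33 algebraically independent symmetric invariants. Multiplying monomials in these by $\prod_{i=1}^k\|u_i\|^2$ shows that the polynomials $\Lambda p$ span a space of dimension $\Omega(D^{33})$.

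**Networks.** The output at atom 1 is a linear combination of terms

$$m_{i_1}\cdots m_{i_L}\int\prod_{j=1}^LF_j(u_{i_j}-u_{i_{j-1}},r)\,dr,\qquad i_0=0,\quad L\le2D.$$

A term contributes to the coefficient of $m_1\cdots m_k$ only if its walk visits each nonzero site at most once. Cut such a walk at its visits to site 0. A piece through $s$ nonzero sites uses one unordered pair of distinct sites if $s=1$, and at most $s+1\le3s/2$ pairs if $s\ge2$. The whole walk thus uses a set $E$ of at most 18 pairs. Steps from site 0 to itself contribute constants.

For fixed $r$, the integrand is therefore a smooth function of at most 30 quantities: the 12 heights $u_i\cdot r$ and the squared lengths of the pairs in $E$. Its Taylor polynomial in $u$ is a linear combination of the Taylor polynomials of the monomials of degree at most $D$ in these quantities. There are at most $(D+1)^{30}$ such monomials. Each is homogeneous in $r$ of degree at most $D$, so as $r$ varies it spans a space of polynomials in $u$ of dimension at most $(D+1)^2$.

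The number of possible sets $E$ does not depend on $D$, and Taylor expansion commutes with integration over $r$. Hence $\Lambda$ maps all networks with parameter $D$ into a single space of dimension $O(D^{32})$.

For large $D$, some target $p$ of degree at most $D$ is therefore not a network with parameter $D$. The network classes increase with the parameter, so $p$ is not a network with parameter $\deg p$ either. ∎
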